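# The Exact Minimax Risk for Marginal Effects in the Additive Model with an Arbitrary Bounded Nuisance Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local partitioned regression estimates $k'(x_0)$ in the model $Y=k(X)+l(Z)+\varepsilon$ at the one dimensional rate for any $l$, provided certain conditional expectations are known. Its feasible version requires smoothness in $Z$ and few regressors. We determine what is attainable when either requirement is dropped.

We assume that $|l|\le B$, that $k'$ is bounded and Lipschitz, and that the density of $X$ is bounded below near $x_0$. The errors are independent of the regressors and have bounded variance. The design score $\partial_x\log f(x,z)$ exceeds $\Gamma t^\kappa$ in absolute value with conditional probability at most $3e^{-t}$.

First, uniformly consistent estimation is possible if and only if $\kappa\le1$.

Second, for every $\kappa\le 1$ we find the asymptotic minimax root mean squared error, including its constant. It equals $(8/\pi)\Gamma B\log\log n/\log n$ for $\kappa=0$, $\Gamma B(\log\log n/\log n)^{1/2}$ for $\kappa=1/2$, and $\Gamma B/\log\log n$ for $\kappa=1$. It is attained without observing $Z$.

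Third, not knowing the error law costs exactly the factor $2^{1-\kappa}$ relative to the least favorable known law.

Keywords: Additive Model, Minimax Constant, Omitted Variables, Overlap, Weighted Polynomials.

## 1 Introduction

Separability assumptions allow an economist to study one marginal effect while saying little about the other determinants of the outcome. The basic specification is

$$Y_i=k(X_i)+l(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i$ is a scalar, $Z_i\in\mathbb R^d$, and $\varepsilon_i$ is independent of $(X_i,Z_i)$. The object of interest is $\theta=k'(x_0)$.

Christopeit and Hoderlein (2004, henceforth CH) remove $l$ by a localized Frisch–Waugh step. By their Theorem 3.1, the resulting infeasible estimator converges at rate $n^{-2/7}$ in every dimension and without any smoothness of $l$. To make it feasible, they assume smoothness in $z$ and, absent higher order smoothness, fewer than ten regressors. We ask how much of Theorem 3.1 any feasible procedure can retain, uniformly over the model, if one of these two conditions is removed.

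The answer depends on the quantity that drives their local conditional expectations, the score $s(x,z)=\partial_xf(x,z)/f(x,z)$ of the design density. Suppose that $|l|\le B$ and that the score is at most $\Gamma t^\kappa$ in absolute value, except with probability $3e^{-t}$. Put $\ell_n=\log n/\log\log n$ and

$$\rho(m)=\begin{cases}\dfrac{\Gamma B}{\beta(\gamma m)^{1/\beta}},&0\le\kappa<1,\\[2mm] \dfrac{\Gamma B}{\log m},&\kappa=1,\end{cases}\qquad \beta=\frac1{1-\kappa},\quad \gamma=\int_0^1\frac{t^{\beta-1}\,dt}{\sqrt{1-t^2}}.\tag{1.2}$$

Our main result, under the assumptions of section 2, is that the minimax root mean squared error is

$$(1+o(1))\,\rho(\ell_n/4).\tag{1.3}$$

This holds in every fixed dimension when there are no smoothness bounds in $z$. It also holds with any fixed number of bounded derivatives in $z$, in the worst case over $d$. For $\kappa>1$ the risk does not tend to zero. The estimator attaining (1.3) never uses $Z$. Hence for $\kappa\le1$ the marginal effect is identified even if all controls are omitted, with no instrument and with an unknown, possibly heavy tailed, error law.

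The closest earlier work is of two kinds. On the negative side, Ritov and Bickel (1990) show that no polynomial rate is attainable for the slope of a partially linear model without smoothness bounds. Robins and Ritov (1997) show failure of uniform consistency in related models. We use their idea of randomizing the nuisance function until the controls are uninformative.

On the positive side, Wang and Miao (2024) identify the effect of an endogenous regressor from extreme quantiles; see also D'Haultfœuille and Maurel (2013). They require a light tailed composite error and a bounded density ratio, which corresponds to $\kappa=0$, and they describe the rate of their estimator as generally unknown. We need neither condition, but we do need the composite error to consist of a bounded part and an independent part.

Other results on (1.1) rely on approximating the nuisance functions. This is true of the oracle results of Horowitz, Klemelä and Mammen (2006) and Wahl (2014), and of the structure-agnostic analysis of Hu and Simchi-Levi (2026).

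Several of our tools are borrowed:

- The integration by parts is that of Stoker (1986).
- Polynomial extrapolation of characteristic functions appears in Meister (2007). Gassiat, Le Corff and Lehéricy (2022) combine it with cross-multiplication to remove an unknown noise law. In their problem, not knowing the noise leaves the rate unchanged.
- Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999). Cai and Low (2011) obtained a sharp constant in this way, using a Hermite polynomial estimator.
- The constant $\gamma$ comes from the theory of weighted polynomials of Mhaskar and Saff (1984) and Rakhmanov (1984).

The main new device is a division lemma for convolutions (Lemma A2.2). It shows that an unknown error law doubles the number of moments that can be matched.

Section 2 states the assumptions and gives examples. Section 3 constructs the estimators, and section 4 shows that they cannot be improved. An outlook concludes, and the proofs are in two appendices.

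## 2 Model and Applications

We take $x_0=0$ and normalize $k(0)=0$. Fix $\kappa\ge0$, positive constants $B,\Gamma,L,\sigma$, and $b_0\in(0,1/2)$. The observations are iid.

**Assumptions**

(A1) $(X,Z)$ has a density $f(x,z)$ that is absolutely continuous in $x\in[-1,1]$, with $\partial_xf=sf$. For $|x|\le1$ the density of $X$ is at least $b_0$, and
$$\mathbb P\{|s(X,Z)|>\Gamma t^\kappa\mid X=x\}\le3e^{-t}\quad\text{for all }t\ge1.$$

(A2) $\varepsilon$ is independent of $(X,Z)$, with $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2\le\sigma^2$.

(A3) $k$ is continuously differentiable on $[-1,1]$, with $|k'(0)|\le L$ and $|k'(x)-k'(0)|\le L|x|$.

(A4) $l$ is measurable and $|l|\le B$.

Let $\mathcal P_d$ be the resulting class of models and let $\mathcal P=\bigcup_d\mathcal P_d$. For a subclass $\mathcal Q$ define

$$R_n(\mathcal Q)=\inf_{\hat\theta}\sup_{P\in\mathcal Q}\big[\mathbb E_P(\hat\theta-\theta(P))^2\big]^{1/2}.$$

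The infimum is over all functions of the full sample, including the $Z_i$.

Assumption (A1) is an overlap condition. To interpret it, let $X=g(Z)+U$, where $g$ is arbitrary and $U$ is independent of $Z$ with density $f_U$. If the density of $X$ is at least $b_0$, Bayes' formula gives

$$\mathbb P\{|s|>y\mid X=x\}\le b_0^{-1}\sup\{f_U(u):|f_U'(u)|>yf_U(u)\}.$$

For a suitable $\Gamma$ we obtain the following cases.

1. Logistic or Student first stage errors give $\kappa=0$. A bounded score is also the kind of condition that CH impose in their assumption (A8).
2. Normal first stage errors give $\kappa=1/2$. This includes jointly normal regressors.
3. Extreme value errors, as in Weibull models for a log duration $X$, give $\kappa=1$.
4. The compactly supported density proportional to $\exp\{-1/(1-u^2)\}$ gives $\kappa=2$.

## 3 Estimation without the Controls

Throughout this section $\kappa\le1$. Let $K$ be a continuously differentiable probability density on $\mathbb R$ supported in $[-1,1]$. Put $h=1/\log n$, $W(x)=K(x/h)/h$ and $S=k(X)+l(Z)$. Define two signed measures by

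$$M_0(p)=\mathbb E[W(X)p(S)],\qquad M_1(p)=-\mathbb E[W'(X)p(S)].$$

Integration by parts in $x$ gives

$$M_1(p)=\mathbb E\big[W(X)\{k'(X)p'(S)+s(X,Z)p(S)\}\big].\tag{3.1}$$

The first term carries the marginal effect, and the second is the omitted variable bias. If $p'$ is much larger than $|p|$, the ratio $M_1(p)/M_0(p')$ is close to $\theta$. However, we observe $S$ only with noise, which limits how steep $p$ may be.

### 3.1 General Errors

For $|t|\le1/\sigma$ let

$$\Phi^P(t)=(\Phi_0^P,\Phi_1^P)(t)=\mathbb E_P\big[(W(X),-W'(X))\,e^{itY}\big].$$

Let $\hat\Phi$ be the sample analogue, and let $\|\cdot\|$ denote the $L^2$ norm on $[-1/\sigma,1/\sigma]$. Consider the set

$$\Theta_n=\{\theta(P):P\in\mathcal P,\ \|\Phi^P-\hat\Phi\|<n^{-1/2}(\log n)^4\}.\tag{3.2}$$

Put $\hat\theta_n=(\inf\Theta_n+\sup\Theta_n)/2$, and $\hat\theta_n=0$ if $\Theta_n$ is empty. The two endpoints are semicontinuous in $\hat\Phi$, so $\hat\theta_n$ is measurable. The next result is proved in Appendix 1.

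**Theorem 3.1** *Let $0\le\kappa\le1$. Uniformly over $\mathcal P$, the root mean squared error of $\hat\theta_n$ is at most $(1+o(1))\rho(\ell_n/4)$. If the error law is known and (3.2) is restricted to models with this law, it is at most $(1+o(1))\rho(\ell_n/2)$.*

**Remark 3.1:** The proof shows that the convex hull of $\Theta_n$ is a confidence interval. Its coverage tends to one uniformly, and its half-length obeys the same bounds. Since $\hat\theta_n$ does not involve $Z$, two models in $\mathcal P$ with the same law of $(X,Y)$ have the same $\theta$.

### 3.2 Normal Errors

If $\varepsilon\sim N(0,\sigma^2)$ with $\sigma$ known, there is an explicit estimator. For $p(v)=\sum_jp_jv^j$, put $p^\circ(y)=\sum_jp_j\sigma^j\mathrm{He}_j(y/\sigma)$, where the $\mathrm{He}_j$ are the monic Hermite polynomials. Then $\mathbb Ep^\circ(v+\varepsilon)=p(v)$. Let $\check\theta_n$ be the projection onto $[-L,L]$ of

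$$-\frac{\sum_iW'(X_i)\,p^\circ(Y_i)}{\sum_iW(X_i)\,(p^\circ)'(Y_i)},\tag{3.3}$$

with the value zero if the denominator vanishes.

**Theorem 3.2** *Let $0\le\kappa\le1$ and $\varepsilon\sim N(0,\sigma^2)$. There are deterministic polynomials $p=p_n$ for which the root mean squared error of $\check\theta_n$ is at most $(1+o(1))\rho(\ell_n)$, uniformly over the models in $\mathcal P$ with this error law.*

## 4 The Limits of Feasible Estimation

The lower bounds already hold in a partially linear submodel. Let $\mathcal S_d\subset\mathcal P_d$ consist of the models in which

- $k$ is linear;
- $f$ is positive and infinitely differentiable on $[-1,1]\times[0,1]^d$, and zero elsewhere;
- $Z$ is uniform given $X=0$, and $l$ is infinitely differentiable.

Let $\mathcal S_{d,r}\subset\mathcal S_d$ impose smoothness bounds as well. In this class, every partial derivative of $l$ and of $\log f$ that has order at most $r$ and involves a coordinate of $z$ is bounded by one. Below, $R_n$ stands for either of

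$$R_n(\mathcal S_d)\ \text{ with }d\ge1\text{ fixed},\qquad\qquad \sup_dR_n(\mathcal S_{d,r})\ \text{ with }r\ge1\text{ fixed}.$$

The first choice drops the smoothness bounds, and the second drops the bound on the dimension. Both theorems of this section are proved in Appendix 2.

**Theorem 4.1** *Let $0\le\kappa\le1$. Then*
$$R_n=(1+o(1))\,\rho(\ell_n/4).$$
*If the errors are known to be $N(0,\sigma^2)$, then $R_n=(1+o(1))\rho(\ell_n)$. There is a fixed error law such that, when it is known, $R_n=(1+o(1))\rho(\ell_n/2)$. The same three statements hold for $R_n(\mathcal P_d)$.*

The following table gives the asymptotic value of $R_n/(\Gamma B)$ in three leading cases.

| Score | Unknown error law | Least favorable known law | Known normal law |
|---|---|---|---|
| $\kappa=0$ | $8/(\pi\ell_n)$ | $4/(\pi\ell_n)$ | $2/(\pi\ell_n)$ |
| $\kappa=1/2$ | $\ell_n^{-1/2}$ | $(2\ell_n)^{-1/2}$ | $(4\ell_n)^{-1/2}$ |
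| $\kappa=1$ | $1/\log\log n$ | $1/\log\log n$ | $1/\log\log n$ |

**Remark 4.1:** The theorem does not contradict CH, whose limits are taken at a fixed distribution. It shows that no method of preestimation can deliver a polynomial rate uniformly, once either of their two restrictions is removed. In the minimax sense, observing $Z$ does not even improve the constant.

Both $\kappa\le1$ and the independence in (A2) matter for consistency.

**Theorem 4.2** *We have $\liminf_nR_n>0$ in each of the following cases:*

*(i) $\kappa>1$, even if the errors are known to be $N(0,\sigma^2)$;*

*(ii) $\kappa\ge0$, and (A2) is replaced by the conditions $\mathbb E[\varepsilon|X,Z]=0$, $\mathbb E[\varepsilon^2|X,Z]=\sigma^2$ and $\mathbb E[\varepsilon^4|X,Z]\le4\sigma^4$.*

**Remark 4.2:** CH observe in their Remark 3.1 that the infeasible estimator needs independence only up to second order. By part (ii), this weakening rules out uniformly consistent feasible estimation in the present classes.

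## 5 Outlook

With an arbitrary bounded nuisance function, the tail of the design score determines both whether a marginal effect can be estimated uniformly and how accurately. The rates are logarithmic, so our estimators serve mainly to show that the lower bounds are exact. They use the constants of the class, and we make no claim about their performance in samples of realistic size. Adaptation to $\kappa$ and $B$ remains open, as does the extension to the interaction models of CH.

## 6 Appendix 1

The letters $C,c$ denote positive constants that do not depend on $n$, $m$ or the model. We use one standard fact repeatedly. The coefficients of a polynomial of degree $m$ are at most $C^{m+1}$ times its $L^2$ norm on a fixed interval, as an expansion in Legendre polynomials shows.

### 6.1 Auxiliary Lemmata

**Lemma A1.1.** *Let $0\le\kappa\le1$ and $0<\eta<1$. There is $\delta\in(0,1)$ such that, for all large $m$, some polynomial $p$ of degree at most $m$ and some function $u>0$ satisfy on $[-1,1]$*

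$$p'\ge1,\qquad p'\ge(1-\eta)\frac{\Gamma B}{\rho(m)}u^\kappa|p|,\qquad |p|\le\min\{C^m,\ m^{-2}e^{(1-\delta)u}\}.\tag{A1.1}$$

*Proof.* *Case $\kappa<1$.* For $\gamma_1<\gamma$ and $v_0>0$, put $q(v)=\gamma_1\{(v+v_0)^\beta-v_0^\beta\}$ on $[0,1]$. Define a measure $\alpha$ by

$$\alpha([0,r])=\frac{2r}\pi\int_0^1\frac{t\,q'(rt)}{\sqrt{1-t^2}}\,dt.$$

It has a positive bounded density, and Abel's inversion formula gives

$$q'(v)=\int_0^v\frac{\alpha(dr)}{\sqrt{v^2-r^2}},\qquad q(v)=\int_0^v\operatorname{arccosh}(v/r)\,\alpha(dr).\tag{A1.2}$$

Since $\beta\gamma\int_0^1t^\beta(1-t^2)^{-1/2}dt=\pi/2$, we have $\alpha([0,1])\to\gamma_1/\gamma$ as $v_0\to0$. Fix $v_0$ with $\alpha([0,1])<1$.

We claim that, for every $\iota>0$ and all large $m$, there is an odd polynomial $p$ of degree at most $m$ with

$$p'\ge1,\qquad p'\ge m(q'-\iota)p,\qquad p\le e^{m(q+\iota)}\qquad\text{on }[0,1].\tag{A1.3}$$

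Choose a small $v_1>0$ and then a large integer $J$. Let $r_j=j/J$, $\alpha_j=\alpha((r_{j-1},r_j])$ and $N_j=2\lfloor m\alpha_j/2\rfloor$. With $T_N$ the Chebyshev polynomials, put

$$G(v)=\prod_{j=1}^J\{N_j^2+1+T_{N_j}(v/r_j)\}.$$

This polynomial is even and at least one. The logarithmic derivative of its $j$th factor has three properties:

- It is at least $-J$ on $[0,r_j]$, because $|T_N'|\le N^2$ on $[-1,1]$.
- It is positive beyond $r_j$.
- It equals $(1+o(1))N_j(v^2-r_j^2)^{-1/2}$, uniformly on $[r_j+1/J,1]$.

Thus $G'/G\ge-J^2$ on $[0,1]$. Both integrands in (A1.2) are monotone in $r$. Comparing sums with integrals therefore gives $\log G\le mq+O(\log m)$ on $[0,1]$, and

$$\frac{G'(v)}{G(v)}\ge m\int_0^{v-2/J}\frac{\alpha(dr)}{\sqrt{v^2-r^2}}-o(m)\ge m(q'(v)-\iota)\qquad\text{on }[v_1,1].$$

Let $M$ be an odd integer with $M\sim4v_1q'(1)m$, and put

$$g(v)=v_1^{-M}\{(v+v_1)^M+(v-v_1)^M\},\qquad p=gG.$$

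On $[0,1]$ we have $g'\ge M$ and $0\le g\le(v+v_1)g'/M$. Hence $p'\ge G(g'-J^2g)\ge1$. On $(0,v_1]$ we also get $p'/p\ge M/(2v_1)-J^2\ge mq'(1)$. If $v_1$ is small enough, then $g\le e^{m\iota/2}$ and $\deg p\le m\alpha([0,1])+M\le m$. This proves (A1.3).

Now let $u(v)=m\gamma_1(|v|+v_0)^\beta/(1-\delta)$. On $[0,1]$,

$$mq'=\beta(\gamma_1m)^{1/\beta}\{(1-\delta)u\}^\kappa,\qquad mq=(1-\delta)u-m\gamma_1v_0^\beta,$$

and $q'$ is bounded away from zero. Taking $\gamma_1$ close to $\gamma$, and then $\delta$ and $\iota$ small, yields (A1.1).

*Case $\kappa=1$.* Let $\lambda=(1-\eta/2)\log m$ and $A=(\log m)^2$. Put

$$p_0(v)=\sinh(A\sinh\lambda v),\qquad u(v)=\frac{A\cosh\lambda v}{1-2\delta}.$$

Then $p_0'\ge(1-2\delta)\lambda u\max(1,|p_0|)$, $|p_0|\le e^{(1-2\delta)u}$ and $u\ge A$. On a complex disc of fixed radius slightly larger than one, $|p_0|\le e^{o(m)}$. Its Taylor polynomial $p$ of degree $m$ therefore satisfies $|p-p_0|+|p'-p_0'|\le e^{-cm}$ on $[-1,1]$. For small $\delta$, (A1.1) follows. ∎

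Write $p_b(v)=p(v/b)$. On the support of $W(X)$ we have $|S|\le B+2Lh$.

**Lemma A1.2.** *Take $j\in\{1,2\}$ independent observations, from possibly different models in $\mathcal P$. Let $\bar W$ be the product of their weights $W(X)$, $\bar S$ the sum of their values $S$, and $\bar s$ the sum of their absolute scores. For $b=j(B+2Lh)$ and $p$ from Lemma A1.1, as $m,n\to\infty$,*

$$\mathbb E[\bar W\bar s\,|p_b(\bar S)|]\le\frac{j+o(1)}{1-\eta}\,\rho(m/j)\,\mathbb E[\bar Wp_b'(\bar S)],\qquad \mathbb E[\bar Wp_b'(\bar S)]\ge c.$$

*Proof.* For each observation put $T=\max\{1,(|s|/\Gamma)^{1/\kappa}\}$, with $T=1$ if $\kappa=0$. Let $\bar T$ be the sum of these variables. Concavity gives $\bar s\le j^{1-\kappa}\Gamma\bar T^\kappa$. By (A1), the conditional mean of $\bar T^\kappa e^{(1-\delta)\bar T}$ given the values of $X$ is bounded.

Distinguishing the cases $\bar T\le u$ and $\bar T>u$, we obtain from (A1.1), at the point $\bar S/b$,

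$$\bar T^\kappa|p|\le\frac{\rho(m)}{(1-\eta)\Gamma B}\,p'+m^{-2}\bar T^\kappa e^{(1-\delta)\bar T}.$$

Multiply by $j^{1-\kappa}\Gamma\bar W$ and take expectations. The claims follow from $bp_b'\ge1$, $\mathbb E\bar W\ge b_0^j$, $m^{-2}=o(\rho(m))$ and $j^{1-\kappa}\rho(m)\sim\rho(m/j)$. ∎

**Lemma A1.3.** *Let $\Lambda$ be a signed measure on a fixed bounded interval, with total variation at most $(\log n)^C$. Suppose its Fourier transform has norm $\|\cdot\|$ at most $n^{-1/2}(\log n)^C$. Let $m=\lfloor(1-\eta)\ell_n/2\rfloor$. Then every polynomial $p$ of degree at most $m$ with coefficients bounded by $C^m$ satisfies $|\Lambda(p)|\le n^{-\eta/2+o(1)}$.*

*Proof.* Let $m'=\lfloor\ell_n/2\rfloor$, so that $m'!=n^{1/2+o(1)}$ and $C^{m'}=n^{o(1)}$. On $[-1/\sigma,1/\sigma]$ the Fourier transform differs from its Taylor polynomial of degree $m'$ by at most $n^{-1/2+o(1)}$. The coefficients of that polynomial, of modulus $|\Lambda(v^i)|/i!$, are therefore at most $n^{-1/2+o(1)}$. Finally, $i!\le n^{(1-\eta)/2+o(1)}$ for $i\le m$. ∎

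### 6.2 Proof of Theorem 3.1

We have $\mathbb E_P\|\hat\Phi-\Phi^P\|^2\le C/(nh^4)$. The true model therefore satisfies the inequality in (3.2), except with probability $O((\log n)^{-4})$. Since $|\hat\theta_n-\theta|\le2L$, the exceptional event is negligible, and it remains to bound the diameter of $\Theta_n$.

Let $P$ and $\tilde P$ both satisfy the inequality in (3.2). Take $m$ as in Lemma A1.3 and $p$ from Lemma A1.1. By (A2), $\Phi_i^P$ is the Fourier transform of $M_i$ multiplied by the characteristic function $\varphi$ of $\varepsilon$. Moreover $|\varphi|\ge1/2$ on $[-1/\sigma,1/\sigma]$.

The measure $\Lambda=M_1*\tilde M_0-M_0*\tilde M_1$ has Fourier transform

$$(\Phi_1^P\Phi_0^{\tilde P}-\Phi_0^P\Phi_1^{\tilde P})/(\varphi\tilde\varphi),$$

so it satisfies the conditions of Lemma A1.3. By (3.1), for independent observations from the two models,

$$\Lambda(p_b)=\mathbb E\big[\bar W\{(k'(X)-\tilde k'(\tilde X))\,p_b'(\bar S)+(s-\tilde s)\,p_b(\bar S)\}\big].$$

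Lemma A1.2 with $j=2$ and (A3) now give

$$|\theta-\tilde\theta|\le\frac{2+o(1)}{1-\eta}\rho(m/2)+2Lh+n^{-\eta/2+o(1)}.$$

As $h=o(\rho(\ell_n))$ and $\eta$ is arbitrary, the first claim follows.

For the second claim, (3.1) and Lemma A1.2 with $j=1$ give, in every model,

$$\Big|\frac{M_1(p_b)}{M_0(p_b')}-\theta\Big|\le\frac{1+o(1)}{1-\eta}\rho(m)+Lh.\tag{A1.4}$$

If $\varphi=\tilde\varphi$, Lemma A1.3 applies to $M_0-\tilde M_0$ and $M_1-\tilde M_1$ separately. The ratios in (A1.4) are bounded and their denominators are at least $c$. Their values in the two models thus differ by at most $n^{-\eta/2+o(1)}$, and the claim follows. ∎

### 6.3 Proof of Theorem 3.2

Use $p_b$ in (3.3), with $m=\lfloor(1-\eta)\ell_n\rfloor$ and $b=B+2Lh$. By orthogonality of the Hermite polynomials, for $|v|\le b$,

$$\mathbb E\,p_b^\circ(v+\varepsilon)^2=\sum_{i\le m}\frac{\sigma^{2i}p_b^{(i)}(v)^2}{i!}\le C^mm!=n^{1-\eta+o(1)}.$$

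The same bound holds for $(p_b^\circ)'=(p_b')^\circ$. Hence (3.3) is a ratio of unbiased estimators of $M_1(p_b)$ and $M_0(p_b')\ge c$, each with variance at most $n^{-\eta+o(1)}$. Chebyshev's inequality and (A1.4) bound the root mean squared error by $(1+o(1))\rho(m)/(1-\eta)$. Now let $\eta=\eta_n$ tend to zero slowly enough. ∎

## 7 Appendix 2

### 7.1 Overview of the Proof

We first replace $l(Z)$ by an unobserved variable $V$. If the conditional density of $V$ moved with $x$ at speed $\mp\theta$, it would cancel a slope $\pm\theta$ exactly. The bound on $l$ forces us to truncate this density, which leaves a residual at the edge of the support. We cancel the first $m$ moments of the residual by a small change in the interior (Lemmas A2.1–A2.3). We then write $V$ as a function of an observed $Z$ that reveals almost nothing (Lemma A2.4).

Write $r\equiv r'$ if two signed measures have the same moments of orders $0,\dots,m$.

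### 7.2 Auxiliary Lemmata

In this subsection $\beta>1$ is arbitrary, $\gamma$ is the corresponding integral in (1.2), and $0<\eta\le1/4$. For a large parameter $\lambda$ put

$$q(v)=|v|^\beta,\qquad H(v)=(1+\lambda^{2/\beta}v^2)^{\beta/2},\qquad \zeta=e^{-H},$$

$$\|g\|_{(j)}=\|g(v)e^{j\lambda q(v/j)}\|_{L^2},\qquad j=1,2.$$

Then $\lambda q\le H\le\lambda q+o(\lambda)$ uniformly on $[-2,2]$.

The first lemma is a dual form of the Mhaskar–Rakhmanov–Saff inequality.

**Lemma A2.1.** *There is a continuous function $q_*\le q$, with $q_*<q$ outside $[-1,1]$, that has the following property. For $j\in\{1,2\}$, $\lambda=\gamma m/j$ and $m$ large, there is a linear map $\mathcal T_j$ from compactly supported signed measures to $L^2[-j,j]$ such that*

$$\mathcal T_jr\equiv r,\qquad\|\mathcal T_jr\|_{(j)}\le Cm^2\int e^{j\lambda q_*(v/j)}\,|r|(dv).$$

*Proof.* By scaling, take $j=1$. For complex $z$ let

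$$q_*(z)=\frac1\gamma\int_0^1\log\Big|\frac{z+\sqrt{z^2-t^2}}t\Big|\,\beta t^{\beta-1}dt,$$

with the branch that makes the logarithm nonnegative. This function is continuous, harmonic off $[-1,1]$, and equal to $\gamma^{-1}\log|z|+O(1)$ at infinity. For real $v$,

$$\int_0^{|v|}\operatorname{arccosh}(|v|/t)\,\beta t^{\beta-1}dt=\gamma|v|^\beta.$$

Hence $q_*=q$ on $[-1,1]$ and $q_*<q$ on the rest of the real line.

If $\deg p\le m$, then $\log|p|-\lambda q_*$ is subharmonic off $[-1,1]$ and bounded above. The maximum principle gives

$$|p(v)|e^{-\lambda q_*(v)}\le\max_{[-1,1]}|p|e^{-\lambda q}\le Cm^2\|pe^{-\lambda q}\|_{L^2[-1,1]}.$$

For the second inequality, apply $\sup_I|p|\le(m+1)|I|^{-1/2}\|p\|_{L^2(I)}$ to an interval $I\subset[-1,1]$ of length $1/\lambda$ that contains the maximizer.

Let the polynomial $P_r$ represent the functional $p\mapsto\int p\,dr$ on polynomials of degree at most $m$, for the inner product with weight $e^{-2\lambda q}1_{[-1,1]}$. Then $\mathcal T_1r=P_re^{-2\lambda q}1_{[-1,1]}$ has both properties. ∎

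The output of $\mathcal T_2$ lives on an interval about twice as long as the one available to $V$. The next lemma splits it between the two hypotheses.

Let $\Delta=1/N$ for an integer $N$. We write $x\lesssim y$ if $x\le e^{C\Delta\lambda}y$ for all $\lambda\ge\lambda_0(\beta,\eta,N)$, where $C$ depends on $\beta$ only. Put $\zeta^\flat=\zeta1_{[-1-\eta,1+\eta]}$.

**Lemma A2.2.** *For large $\lambda$ there are even signed measures $D,E$ on $\Delta\mathbb Z\cap[-1,1]$ with*

$$|D(\{v\})|+|E(\{v\})|\le e^{-\lambda q(v)-\Delta\lambda},\tag{A2.1}$$

*and a linear map $R\mapsto(g,\tilde g)$ from $L^2[-2,2]$ to $L^2[-1,1]\times L^2[-1-\eta,1+\eta]$, such that*

$$g*(\zeta^\flat+E)+\tilde g*D=R,\qquad\|g\|_{(1)}+\|\tilde g\|_{(1)}\lesssim\|R\|_{(2)}.$$

*Proof.* In this proof a hat denotes the Laplace transform, $\hat g(t)=\int e^{tv}g(dv)$. For real $\tau$ let

$$\Psi(\tau)=\max_{|v|\le1}\{\tau v-\lambda q(v)\}=\int_0^1(|\tau|-\lambda q'(v))_+\,dv.$$

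Let $\Psi_\infty\ge\Psi$ be the corresponding maximum over all real $v$. The two functions agree for $|\tau|\le\beta\lambda$.

*Step 1: Two lattice measures.* With $\tau_i=\lambda q'(i\Delta)$, define $D_0$ by

$$\hat D_0(t)=\prod_{i=1}^N(1-e^{\Delta(t-\tau_i)})(1-e^{-\Delta(t+\tau_i)}).$$

Its zeros form the sets $\mathcal Z_\tau=\tau+2\pi\mathrm i\mathbb Z/\Delta$, where $\tau$ ranges over $\Sigma=\{\pm\tau_1,\dots,\pm\tau_N\}$. For $\tau\in\Sigma$, define $D_\tau$ by omitting the factor that vanishes on $\mathcal Z_\tau$. Define $E_0$ like $D_0$, with $\lambda q'((i-\frac12)\Delta)$ in place of $\tau_i$.

Since $q'$ is monotone, $\sum_i\Delta(|\tau|-\tau_i)_+$ differs from $\Psi(\tau)$ by at most $\beta\Delta\lambda$. Therefore each measure $F$ among $D_0,D_\tau,E_0$ satisfies $\int e^{tv}|F|(dv)\lesssim e^{\Psi(t)}$ for real $t$. The choice $t=\lambda q'(v)$ gives

$$|F(\{v\})|\lesssim e^{-\lambda q(v)}.\tag{A2.2}$$

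Also, $|1-e^z|\sim\max(1,|e^z|)$ as $|\operatorname{Re}z|\to\infty$. Because $q'$ is strictly increasing, it follows that

$$|\hat D_\tau(t)|\gtrsim e^{\Psi(\tau)},\quad|\hat E_0(t)|\gtrsim e^{\Psi(\tau)}\qquad\text{if }\operatorname{Re}t=\tau\in\Sigma,\tag{A2.3}$$

$$|\hat D_0(t)|\gtrsim e^{\Psi(\tau)}\qquad\text{if }\operatorname{Re}t=\tau=\lambda q'(v_0),\quad v_0\in\Delta(\mathbb Z+\tfrac12)\cap[-2,2].\tag{A2.4}$$

Put $D=\epsilon D_0$ and $E=y\epsilon E_0$, where $y\in[\frac12,1]$ and $\epsilon=e^{-C_1\Delta\lambda}$. By (A2.2), (A2.1) holds if $C_1=C_1(\beta)$ is large.

*Step 2: Choice of $y$.* Integration by parts gives $|\hat\zeta^\flat(t)|\lesssim e^{\Psi(\tau)}/(1+|\operatorname{Im}t|)$ on $\mathcal Z_\tau$. By (A2.3), the ratio $\hat\zeta^\flat/(\epsilon\hat E_0)$ therefore has modulus at most $1/4$ at all but at most $N_1$ zeros of $\hat D_0$, where $1\le N_1\lesssim1$.

Choose $y$ at distance at least $1/(8N_1)$ from the negatives of the exceptional ratios. This is possible because the excluded set has length at most $1/4$. With $\mu^\flat=\zeta^\flat+E$ we obtain

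$$|\hat\mu^\flat(t)|\gtrsim e^{\Psi(\tau)}\qquad\text{for all }t\in\mathcal Z_\tau,\ \tau\in\Sigma.\tag{A2.5}$$

*Step 3: Interpolation.* For $\tau\in\Sigma$, let $g_\tau$ be supported on $[0,\Delta]$ if $\tau>0$ and on $[-\Delta,0]$ if $\tau<0$, with

$$\hat g_\tau=\hat R/(\hat\mu^\flat\hat D_\tau)\quad\text{on }\mathcal Z_\tau.$$

This prescribes the Fourier coefficients of $g_\tau(v)e^{\tau v}$, and $g_\tau$ is real by conjugate symmetry. Apply Parseval's identity to this function and to the $\Delta$-periodization of $R(v)e^{\tau v}$. By (A2.3) and (A2.5),

$$\|g_\tau\|_{L^2}\lesssim e^{-2\Psi(\tau)}\|Re^{\tau\cdot}\|_{L^2}\le\|R\|_{(2)}.$$

Put $g=\sum_{\tau\in\Sigma}D_\tau*g_\tau$. It is supported in $[-1,1]$, and $\|g\|_{(1)}\lesssim\|R\|_{(2)}$ by (A2.2). The transform of $R_1=R-g*\mu^\flat$ vanishes at every zero of $\hat D_0$.

*Step 4: Division.* It follows that, for almost every $v$, the Laurent polynomial $\sum_iR_1(v+i\Delta)z^i$ vanishes at the $2N$ distinct points $z=e^{\Delta\tau}$, $\tau\in\Sigma$. Polynomial division gives $R_1=g_0*D_0$ with $g_0\in L^2$. Here $R_1$ is supported in $[-2-\eta,2+\eta]$ and the extreme atoms of $D_0$ are at $\pm1$. Hence $g_0$ is supported in $[-1-\eta,1+\eta]$.

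For $\tau$ as in (A2.4), the inequalities of Plancherel and Young give

$$\|g_0e^{\tau\cdot}\|_{L^2}\lesssim e^{-\Psi(\tau)}\big(e^{2\Psi(\tau)}+e^{\Psi(\tau)+\Psi_\infty(\tau)}\big)\|R\|_{(2)}\lesssim e^{\Psi_\infty(\tau)}\|R\|_{(2)}.$$

For $|v-v_0|\le\Delta$ we have $\tau v-\Psi_\infty(\tau)\ge\lambda q(v)-C\Delta\lambda$. Summing over $v_0$ yields $\|g_0\|_{(1)}\lesssim\|R\|_{(2)}$. Take $\tilde g=g_0/\epsilon$. ∎

### 7.3 The Two Hypotheses

Call a probability density $\mu(x,v)$ on $[-1,1]\times[-B,B]$ *admissible* if it has the following properties:

- It is infinitely differentiable and vanishes near $v=\pm B$.
- Its $x$-marginal exceeds $b_0$.
- There are $\Gamma'<\Gamma$, $C'<\infty$ and a function $\mathsf H(x,v)\in[1,\infty]$, convex in $v$, such that

$$\mu\le C'e^{-\mathsf H},\qquad|\partial_x\mu|\le\Gamma'\mathsf H^\kappa\mu,\qquad\mu(\mathsf H>t\mid x)\le2.8\,e^{-t}\quad(t\ge1).\tag{A2.6}$$

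To verify the last condition we use the following fact. If $H$ is even and convex with $H(0)=1$, then $H-1$ is superadditive on $[0,\infty)$, so that

$$\int_{H>t}e^{-H}\le e^{1-t}\int e^{-H}.\tag{A2.7}$$

**Lemma A2.3.** *Let $0\le\kappa\le1$, $j\in\{1,2\}$ and $\eta_0>0$. For all large $m$ there are*

- *a slope $\theta\ge(1-\eta_0)\rho(m/j)$, with $\theta\to0$;*
- *admissible densities $\mu_\pm$ with the same $x$-marginal;*
- *symmetric variables $e_\pm\in[-B,B]$ with variances tending to zero, and $e_\pm=0$ if $j=1$;*

*with the following property. Let $(X,V)\sim\mu_\pm$ be independent of $e_\pm$, and let $\nu_{\pm,x}$ be the law of $\pm\theta X+V+e_\pm$ given $X=x$. Then $\nu_{+,x}\equiv\nu_{-,x}$ for every $x\in[-1,1]$.*

*Proof.* Take $\eta$ small. If $0<\kappa<1$, use $H$ from section 7.2 with $\beta=1/(1-\kappa)$ and $\lambda=\gamma m/j$. If $\kappa=0$, do the same with $\beta=1+\eta$ and the corresponding $\gamma$. If $\kappa=1$, use $H(v)=\cosh(v\log m)$. In this last case it suffices to treat $j=1$, since $\rho(m/2)\sim\rho(m)$. In all cases $\zeta=e^{-H}$.

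Let $\chi$ be smooth and even with $0\le\chi\le1$, equal to one on $[-1-2\eta,1+2\eta]$ and supported in $[-1-3\eta,1+3\eta]$. For $|a|\le\eta/2$ put

$$\zeta_a(v)=\zeta(v)\chi(v-a),\qquad r_a=\zeta_a-\zeta_0.$$

Both $r_a$ and $\partial_ar_a$ are bounded by $C\zeta$ and supported in $\mathcal E=\{1+\eta\le|v|\le2\}$.

*Step 1: Matching for $j=1$.* For $\kappa<1$ put

$$F_{\pm,a}=\zeta_{\pm a}-\mathcal T_1r_{\pm a}\equiv\zeta_0.$$

Since $q-q_*\ge c$ on $\mathcal E$, the correction and its $a$-derivative have norm $\|\cdot\|_{(1)}$ at most $e^{-c\lambda}$.

For $\kappa=1$, define the correction in the same way using the unweighted inner product on $[-1,1]$. Its $L^2$ norm and that of its $a$-derivative are at most $C^m\exp(-m^{1+\eta}/2)$, whereas $\zeta\ge e^{-m}$ on $[-1,1]$.

*Step 2: Matching for $j=2$.* By strict convexity of $q$ and Lemma A2.1,

$$c_0=\min\{q(v)+q(v')-2q_*((v+v')/2):|v|\le2,\ v'\in\mathcal E\}>0.$$

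This number does not depend on $\Delta$. If $r$ is supported in $\mathcal E$ with $|r|\le C\zeta$, and $F$ is a signed measure on $[-2,2]$, then

$$\|\mathcal T_2(F*r)\|_{(2)}\lesssim e^{-c_0\lambda}\int e^{\lambda q}\,d|F|.\tag{A2.8}$$

Fix $\Delta$ so small that every factor $e^{C\Delta\lambda}$ below is at most $e^{c_0\lambda/2}$. Take $D,E$ from Lemma A2.2, and put $A_+=\zeta_0+E$ and $A_-=A_++D$. With $g$ as in that lemma, define

$$\mathcal KR=\mathcal T_2\big(g*(\zeta_0-\zeta^\flat)\big).$$

By (A2.8), $\mathcal K$ has operator norm below $1/2$ for $\|\cdot\|_{(2)}$. We may therefore set

$$R_a=(I+\mathcal K)^{-1}\mathcal T_2(r_{-a}*A_+-r_a*A_-).$$

The pair $(g_a,\tilde g_a)$ associated with $R_a$ satisfies

$$g_a*A_++\tilde g_a*D=R_a+g_a*(\zeta_0-\zeta^\flat)\equiv r_{-a}*A_+-r_a*A_-.$$

Define

$$F_{+,a}=A_++r_a+\tilde g_a,\qquad F_{-,a}=A_-+r_{-a}+\tilde g_a-g_a.$$

The preceding identity says precisely that

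$$F_{+,a}*A_-\equiv F_{-,a}*A_+.\tag{A2.9}$$

By linearity and (A2.8), $g_a$, $\tilde g_a$ and their $a$-derivatives have norm $\|\cdot\|_{(1)}$ at most $e^{-c_0\lambda/2}$.

*Step 3: Positivity and the score.* Let $\psi$ be a fixed smooth even probability density on $[-1,1]$, rescaled to $[-m^{-3},m^{-3}]$. Put $G_\pm(a,v)=(F_{\pm,a}*\psi)(v\pm a)$, which is smooth in $(a,v)$. Its main term is

$$\int\zeta(v-y\pm a)\chi(v-y)\psi(y)\,dy.$$

The remaining terms are supported in $|v|\le1+3\eta/2+m^{-3}$, where $\chi(v-y)=1$. By the bounds above and (A2.1), these terms and their $a$-derivatives are at most $e^{-cm}$ times the main term.

Moreover, $H$ varies by $o(1)$ over distances $m^{-3}$ in $[-2,2]$. Uniformly in $a$ and $v$ we thus have

$$0\le G_\pm(a,v)\le(1+o(1))\zeta(v\pm a),\qquad\int G_\pm(a,v)\,dv=(1+o(1))\int\zeta,$$

$$|\partial_aG_\pm|\le(1+o(1))\,\Omega\,H(v\pm a)^\kappa\,G_\pm.$$

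Here differentiation of $H$ gives

$$\Omega=\begin{cases}\beta2^{\beta-1}\lambda,&\kappa=0,\\ \beta\lambda^{1/\beta},&0<\kappa<1,\\ \log m,&\kappa=1.\end{cases}$$

Put $\vartheta=(1-\eta)\Gamma/\Omega$ and $B_1=B/(1+4\eta)$, and let

$$\mu_\pm(x,v)\propto G_\pm(\vartheta x,v/B_1),\qquad\theta=B_1\vartheta=(1-O(\eta))\rho(m/j).$$

The $x$-marginals tend uniformly to $1/2$. By (A2.7), both densities are admissible with $\mathsf H=H(v/B_1\pm\vartheta x)$.

For $j=2$, let $e_\pm/B_1$ have density proportional to $A_\mp*\psi$. These functions are even, are nonnegative by (A2.1), and concentrate at zero as $m\to\infty$.

Finally, use Step 1 if $j=1$ and (A2.9) if $j=2$. The moment of order zero shows that the two $x$-marginals are proportional, and hence equal. The other moments give $\nu_{+,x}\equiv\nu_{-,x}$. ∎

### 7.4 Making the Controls Uninformative

**Lemma A2.4.** *Let $(X,V)\sim\mu$ be admissible and let $|\theta|\le L$. Given $(X,V)$, let $\varepsilon$ have a bounded continuous density that depends at most on $X$. Let $P_0$ be the law of $(X,Z,\theta X+V+\varepsilon)$, where $Z$ is uniform on $[0,1]^d$ and independent of everything else.*

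*For every $n$ and $\iota>0$ there is a prior on models with $k(x)=\theta x$ and this error law, such that the mixture law of the sample is within $\iota$ of $P_0^{\otimes n}$ in total variation. For any fixed $d\ge1$, the pairs $(f,l)$ can be chosen to meet the requirements of $\mathcal S_d$. For any fixed $r$ and all sufficiently large $d$, they can be chosen to meet those of $\mathcal S_{d,r}$.*

*Proof.* *Step 1: Transfer to the circle.* On $\mathbb R/\mathbb Z$ put

$$w(u)=B\cos2\pi u,\qquad g(x,u)=\pi B|\sin2\pi u|\,\mu(x,w(u)).$$

Then $g$ is a smooth density, and $(X,w(U))\sim\mu$ if $(X,U)\sim g$.

Replace $g$ by $(g+\epsilon)/(1+2\epsilon)$ with $\epsilon$ small. This changes the law of the sample by at most $2n\epsilon$. By (A2.6), the new score is bounded by $\Gamma'\min(\mathsf H,t_\epsilon)^\kappa$, where $t_\epsilon=\log(\pi BC'/\epsilon)$.

For $\kappa=0$ the score condition in (A1) is now immediate. For $\kappa>0$, the event that the absolute score exceeds $\Gamma t^\kappa$ is contained in $\{\mathsf H>t\}$, and it is empty unless $t\le(\Gamma'/\Gamma)^{1/\kappa}t_\epsilon$. In this range $\epsilon=o(e^{-t})$ uniformly as $\epsilon\to0$. So for small $\epsilon$, the event $\{\mathsf H>t\}$ has conditional probability at most $2.9e^{-t}$ throughout the range.

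Fix such an $\epsilon$. Reparametrize the circle by a smooth diffeomorphism that makes $g(0,\cdot)$ constant, keeping the names $g$ and $w$. For each $x$ and $t$, the set $\{\mathsf H>t\}$ consists of at most two arcs.

*Step 2: A random index.* With $\omega_j$ iid uniform on $[-1,1]$, let

$$U_J(z)=\tau\sum_{j\le J}\omega_j\phi_j(z)\pmod1,\qquad f(x,z)\propto g(x,U_J(z)),\qquad l(z)=w(U_J(z)).$$

For fixed $d$, take $\tau=1$ and $\phi_j(z)=\cos(j\pi z_1)$. For $\mathcal S_{d,r}$, take $d=J$ and $\phi_j(z)=z_j$, with $\tau$ so small that the derivative bounds hold. This choice of $\tau$ does not depend on $J$. In the second case we regard all laws as defined on $z\in[0,1]^{\mathbb N}$, by appending independent uniform coordinates.

For a nonzero integer vector $(n_i)$ and points $z^1,z^2,\dots$,

$$\mathbb E_\omega\exp\Big\{2\pi\mathrm i\sum_in_iU_J(z^i)\Big\}=\prod_{j\le J}\operatorname{sinc}\Big(2\pi\tau\sum_in_i\phi_j(z^i)\Big),$$

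where $\operatorname{sinc}y=\sin y/y$. For almost all points, the inner sums have a positive limiting mean square over $j$, so the product tends to zero. Hence $(U_J(z^i))_{i\le n}$ converges in law to independent uniform variables.

The same calculation for two points shows that each nonconstant Fourier coefficient of the law of $U_J(Z)$, for uniform $Z$, tends to zero in mean square. The largest discrepancy of this law from the uniform law over arcs therefore tends to zero in probability.

*Step 3: Conclusion.* Condition the prior on events of probability tending to one on which the discrepancy tends to zero. On these events, integrals of $g(x,\cdot)$ over arcs converge to their values under the uniform law, uniformly in $x$ and in the arc. Only a bounded range of $t$ matters by Step 1, so (A1) holds for large $J$. The normalizing constant of $f$ tends to one.

By Step 2, the mixture density of the sample converges almost everywhere to the density of $P_0^{\otimes n}$. Scheffé's lemma completes the proof. ∎

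### 7.5 Proof of Theorem 4.1

The upper bounds are Theorems 3.1 and 3.2.

Suppose that two hypotheses have slopes $\pm\theta$, and that their laws of $(X_i,Y_i)_{i\le n}$ are at total variation distance $o(1)$. By Lemma A2.4, the same holds for two mixtures over the class under study, with $Z$ observed. Since $|\hat\theta-\theta|+|\hat\theta+\theta|\ge2\theta$, it follows that $R_n\ge(1-o(1))\theta$.

The $x$-marginals in Lemma A2.3 agree. It therefore suffices to show that the $\chi^2$ divergence between the conditional laws of $Y$ is $o(1/n)$, uniformly in $x$. Note that all $\nu_{\pm,x}$ are supported in a fixed interval.

*Normal errors.* Take $j=1$. Rescale so that $\sigma=1$, and center $\nu_{\pm,x}$ at their common mean. With $\phi$ the standard normal density, the two densities of $Y$ differ by

$$\phi(y)\sum_{i>m}d_i\mathrm{He}_i(y)/i!,\qquad|d_i|\le C^i.$$

Each density is at least $c\phi(y)$ by Jensen's inequality. Thus $\chi^2\le C^m/m!$, which is $o(1/n)$ for $m=\lceil(1+\eta_0)\ell_n\rceil$.

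*The other two cases.* Consider the even function

$$\xi_0(y)=\operatorname{sinc}^4y+\operatorname{sinc}^4(y+\pi/2)+\operatorname{sinc}^4(y-\pi/2).$$

It is at least $c(1+|y|)^{-4}$. From $\operatorname{sinc}y=\frac12\int_{-1}^1e^{\mathrm ity}dt$, all derivatives of $\operatorname{sinc}$ are bounded by $3/(1+|y|)$. Hence $|\xi_0^{(i)}(y)|\le C4^i(1+|y|)^{-4}$.

Normalize and rescale $\xi_0$ to a density $\xi$ with variance $\sigma^2/2$. A Taylor expansion of order $m$ gives, for all $x$ and $y$,

$$\Big|\frac{(\nu_{+,x}*\xi)(y)}{(\nu_{-,x}*\xi)(y)}-1\Big|\le\frac{C^m}{m!}.$$

Therefore $\chi^2=o(1/n)$ for $m=\lceil(1+\eta_0)\ell_n/2\rceil$.

With $j=1$ and error law $\xi$, this gives the bound for a known law. With $j=2$, let the error be $e_\pm$ plus an independent draw from $\xi$. It satisfies (A2) for large $m$, and we obtain the bound for an unknown law. Letting $\eta_0\to0$ proves all three claims. ∎

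### 7.6 Proof of Theorem 4.2

(i) Let $w_*=4/\{\Gamma(\kappa-1)\}$. Put $Q(w)=(1-w^2/w_*^2)^{-1/(\kappa-1)}$ for $|w|<w_*$, and $Q=\infty$ otherwise. Then $Q$ is even and convex, $Q(0)=1$, and $|Q'|\le\Gamma Q^\kappa/2$.

Fix $\theta\in(0,L]$ with $\theta(w_*+1)<B$. By (A2.7), the densities $\mu_\pm\propto\exp\{-Q(v/\theta\pm x)\}$ are admissible. The law of $(X,\pm\theta X+V)$ is the same under both. With normal errors, Lemma A2.4 gives $R_n\ge\theta$ for every $n$.

(ii) It suffices to treat $\kappa=0$. Apply Lemma A2.3 with $j=1$ and a fixed large $m\ge2$. Multiply $V$ and $\theta$ by a small positive constant, which preserves admissibility. The laws $\nu_{\pm,x}$ have a common mean $a_x$ and a common variance $v_x<\sigma^2/2$.

Under hypothesis $\pm$, let the error given $(X,V)=(x,v)$ have law

$$\nu_{\mp,x}*N(-a_x,\sigma^2-v_x).$$

It has mean zero and variance $\sigma^2$. Its fourth moment is at most $4\sigma^4$ if the scaling constant is small enough. Under both hypotheses, $Y$ given $X=x$ has law $\nu_{+,x}*\nu_{-,x}*N(-a_x,\sigma^2-v_x)$. Lemma A2.4 again gives $R_n\ge\theta>0$ for every $n$. ∎

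## References

[1] CAI, T.T., AND M.G. LOW (2011): "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39, 1012–1041.

[2] CHRISTOPEIT, N., AND S.G.N. HODERLEIN (2004): "Local Partitioned Regression," working paper, June 2004; published in *Econometrica*, 74 (2006), 787–817. Our numbering refers to the working paper.

[3] D'HAULTFŒUILLE, X., AND A. MAUREL (2013): "Another Look at the Identification at Infinity of Sample Selection Models," *Econometric Theory*, 29, 213–224.

[4] GASSIAT, É., S. LE CORFF AND L. LEHÉRICY (2022): "Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals," *Annals of Statistics*, 50, 303–323.

[5] HOROWITZ, J., J. KLEMELÄ AND E. MAMMEN (2006): "Optimal Estimation in Additive Regression Models," *Bernoulli*, 12, 271–298.

[6] HU, H., AND D. SIMCHI-LEVI (2026): "Sharp Structure-Agnostic Minimax Risk for Partial Linear Models," arXiv:2609.07997.

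[7] LEPSKI, O., A. NEMIROVSKI AND V. SPOKOINY (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

[8] MEISTER, A. (2007): "Deconvolving Compactly Supported Densities," *Mathematical Methods of Statistics*, 16, 63–76.

[9] MHASKAR, H.N., AND E.B. SAFF (1984): "Extremal Problems for Polynomials with Exponential Weights," *Transactions of the American Mathematical Society*, 285, 203–234.

[10] RAKHMANOV, E.A. (1984): "On Asymptotic Properties of Polynomials Orthogonal on the Real Axis," *Mathematics of the USSR-Sbornik*, 47, 155–193.

[11] RITOV, Y., AND P.J. BICKEL (1990): "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics*, 18, 925–938.

[12] ROBINS, J.M., AND Y. RITOV (1997): "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

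[13] STOKER, T.M. (1986): "Consistent Estimation of Scaled Coefficients," *Econometrica*, 54, 1461–1481.

[14] WAHL, M. (2014): "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.

[15] WANG, R., AND W. MIAO (2024): "Extreme-Based Causal Effect Identification and Inference with Endogenous Exposures and a Light-Tailed Error," arXiv:2408.06211.
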